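# A Short Proof of the Index Theorems for Scheduling Substitute and Complementary Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision-maker who discounts the future works on one of finitely many tasks each period, and earns the sum or the product of the bounded outputs of all tasks. Eliaz, Fershtman and Frug show that an index policy is optimal in both cases. I give a short proof that covers arbitrary measurable state spaces and every tie-breaking rule. In the product case it assumes that attended tasks have strictly positive output and unattended tasks have nonnegative output. Each task is represented by a measure on the real line, and the optimal value is the integral, against these measures, of the product of all coordinates but the smallest. The Bellman equation of the whole problem is then a positive mixture of Bellman equations for a single task.

## 1 Introduction

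A head chef can stand at only one station at a time, yet every plate depends on all the stations. Time spent with one cook improves that cook's work, and so changes what the work of the others is worth. Eliaz, Fershtman and Frug (2024), henceforth EFF, study decisions of this kind. Their decision-maker (DM) attends to one task per period. Only that task changes state, but every task contributes to the payoff. Contributions are added when tasks are substitutes and multiplied when they are complements. EFF's main result, their Theorems 1 and 2, is that in both cases the DM should score each task separately and attend to the one with the best score.

The difficulty lies with complements. Attention to a task can raise the value of the others by more than discounting lowers it. Such "augmenting" tasks have their own index, which is ranked in the opposite direction. EFF's proof identifies the stopping times that attain the indices and exchanges two blocks of attention of random length. It then signs the gain case by case, and passes to the limit along an infinite sequence of policies.

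The proof given here needs none of these steps. It starts from a problem whose answer is evident. Suppose that no task ever changes, and that task $j$ yields $z_j>0$ when left alone and a total discounted output of one when attended to forever. The DM then gives up the smallest $z_j$ and earns the product of the rest. I show that every task behaves as a mixture of such unchanging tasks, provided that negative $z_j$ are allowed, and that the optimal value is the corresponding mixture of these products. A task is augmenting exactly when negative values occur. They require only one observation: if a measure on the line has a nonnegative first moment, so does each of its upper tails.

The argument has one lemma, which concerns a single task, and it assumes no index theorem. The result for substitutes follows from the result for complements by a telescoping sum.

Section 2 discusses earlier proofs. Sections 3 and 4 state the theorems for substitutes and complements, and Section 4 also gives the formula for the value and an example. Section 5 concludes. The Appendix proves the lemma and both theorems.

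## 2 Related literature

The classic index theorem is due to Gittins and Jones (1974), whose interchange argument EFF adapt. Weber (1992) gives a short proof that rearranges charges against decreasing discount weights. That step does not carry over directly to complements, where the weight on a task's output can rise over time. Tsitsiklis (1994) gives a short inductive proof for finite state spaces.

My proof descends from Whittle (1980), who builds the optimal value from single-task stopping problems and then verifies the Bellman equation. Scully and Terenin (2025, Appendix A) present his argument in terms of independent "surrogate values," whose expected maximum is the optimal value; see also Kleinberg et al. (2016) and Chawla et al. (2024). I take from this literature both the verification strategy and the idea of encoding a task by a distribution. For the classic bandit, my argument reduces to a version of theirs, and I claim no improvement in that case.

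Index optimality with multiplicative rewards goes back to Nash (1980). The closest work on his model is Glazebrook (1993), who characterizes the indices as retirement rewards or penalties in maximization or minimization problems. Crosbie and Glazebrook (2000) use conservation laws, after dividing the system into two subsystems. Here a single maximization problem, with a price of either sign on active output, covers all states.

Denardo et al. (2007, 2013) treat finite-state bandits with exponential utility. After a change of variables, their model includes complements with finitely many states and strictly positive outputs. They rank states by a ratio with the reward in the denominator, as I do in (4). Their argument eliminates states one at a time, and so relies on finiteness.

What I add is formula (6) and the positivity argument that verifies it. I have not found these in earlier work. They handle product payoffs without an induction on states, a comparison of policies, or a separate optimality argument for augmenting states.

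## 3 Scheduling substitute tasks

There are $n\ge2$ tasks and a discount factor $\delta\in(0,1)$. Task $i$ has a measurable state space $X_i$, a transition kernel $F_i$, and bounded measurable outputs $u_i$ (active) and $v_i$ (passive). In each period $t=0,1,\dots$ the DM observes the states $\mathbf x=(x_1,\dots,x_n)$ and selects a task $i$. The state of that task is redrawn from $F_i(\cdot\mid x_i)$, and the other states stay put.

A policy may depend on the history and may randomize. It is *optimal* if it maximizes the expected discounted sum of flow payoffs from every initial state. With substitutes, the flow payoff from selecting $i$ is

$$U_i(\mathbf x)=u_i(x_i)+\sum_{j\ne i}v_j(x_j).$$

As in EFF, the option to rest is included as a one-state task with $u=v=0$.

### 3.1 The optimal policy

Write $x^{+s}$ for the state of a task after $s$ periods of attention starting from $x$. Write $P_i\phi(x)=\int\phi\,dF_i(\cdot\mid x)$. On functions of several variables, $P_i$ acts on the state of task $i$ alone. For a stopping time $\tau$ of the sequence $(x^{+s})$, let

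$$a_i(x,\tau)=E\big[\delta^\tau v_i(x^{+\tau})\big]-v_i(x),\qquad b_i(x,\tau)=E\sum_{s<\tau}\delta^s u_i(x^{+s}).$$

The value $\tau=\infty$ is allowed, and terms multiplied by $\delta^\infty$ are zero. EFF's index is

$$I_i(x)=\sup_{\tau\ge1}\frac{(1-\delta)\,b_i(x,\tau)+a_i(x,\tau)}{E(1-\delta^\tau)}.\tag{1}$$

**Theorem 1 (EFF).** *With substitutes and bounded outputs, every policy that always selects a task with the highest index $I_i(x_i)$ is optimal.*

The Appendix shows that, up to a constant, this problem is a problem with complements in which every passive output equals one. Theorem 1 is therefore a consequence of Theorem 2 below.

## 4 Scheduling complementary tasks

Keep the setting of Section 3, but let

$$U_i(\mathbf x)=u_i(x_i)\prod_{j\ne i}v_j(x_j),\qquad u_i>0,\quad v_i\ge0.$$

EFF take both outputs to be positive. Here $v_i$ may vanish, and $u_i$ need not be bounded away from zero. Resting is now a one-state task with $u=v=1$.

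### 4.1 The optimal policy

**Definition 1.** A state $x$ of task $i$ is *augmenting* if $a_i(x,\tau)>0$ for some $\tau$. Its index is then

$$J_i(x)=\inf_{\tau:\ a_i(x,\tau)>0}\ \frac{b_i(x,\tau)}{a_i(x,\tau)}.\tag{2}$$

Otherwise its index is

$$J_i(x)=\sup_{\tau\ge1}\ \frac{b_i(x,\tau)}{-a_i(x,\tau)},\tag{3}$$

where a zero denominator gives $+\infty$. Augmenting states are *preferred* to nonaugmenting ones. Among augmenting states a lower index is preferred, and among nonaugmenting states a higher one.

**Theorem 2 (EFF).** *With complements and bounded outputs $u_i>0$ and $v_i\ge0$, every policy that always selects a task in a most preferred state is optimal.*

The ranking can be expressed by one number,

$$C_i(x)=\inf_{\tau\ge1}\frac{-a_i(x,\tau)}{b_i(x,\tau)}.\tag{4}$$

This number is finite, because $a_i$ is bounded and $b_i(x,\tau)\ge u_i(x)>0$.

**Claim 1.** *The most preferred states are those with the lowest $C_i(x_i)$.*

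*Proof.* A state is augmenting exactly when $C_i<0$. In that case $J_i=-1/C_i$, which increases with $C_i$. Otherwise $J_i=1/C_i\in(0,\infty]$, which decreases with $C_i$. ∎

Now consider task $i$ by itself. Suppose that its active output is valued at a price $c\in\mathbb R$, and that its passive output is collected once, on stopping. This stopping problem has value

$$f_i(x,c)=\sup_{\tau\ge0}\Big\{c\,b_i(x,\tau)+E\big[\delta^\tau v_i(x^{+\tau})\big]\Big\}.\tag{5}$$

The loss from being forced to continue for one period is

$$g_i(x,c)=f_i(x,c)-c\,u_i(x)-\delta P_if_i(x,c).$$

**Lemma 1.** *Under the assumptions of Theorem 2:*

*(a) $g_i(x,c)\ge0$, with equality if $c\ge C_i(x)$.*

*(b) There is a positive measure $\mu_i(\cdot\mid x)$, concentrated on $[C_i(x),\infty)$, such that*

$$f_i(x,c)=\int\max\{z,c\}\,\mu_i(dz\mid x)\quad\text{for all }c,\qquad v_i(x)=\int z\,\mu_i(dz\mid x).$$

*It depends measurably on $x$, and $\int(1+|z|)\,\mu_i(dz\mid x)$ is bounded in $x$.*

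For an unchanging task with $u=1-\delta$ and $v=z$, the value (5) is $\max\{z,c\}$. Part (b) thus describes any task as a mixture of unchanging ones, with weights that need not sum to one.

For a real vector $z$, let $H(z)$ be the product of the coordinates that remain after one smallest coordinate is deleted. An empty product equals one.

**Proposition 1.** *Under the assumptions of Theorem 2, the DM's optimal value is*

$$W(\mathbf x)=\int H(z_1,\dots,z_n)\ \mu_1(dz_1\mid x_1)\cdots\mu_n(dz_n\mid x_n).\tag{6}$$

Theorem 2 and Proposition 1 are proved together. Integrating out $z_i$ turns (6) into a positive mixture of the values $f_i(x_i,c)$. From the viewpoint of task $i$, the other tasks therefore act only as a distribution of prices. If $i$ has the lowest $C_i$, continuing is optimal at every one of these prices.

### 4.2 An application: training two workers

In EFF's training example, $u=v$ is a worker's probability of success. After zero, one, and at least two periods of training, it equals $p,q,1$ for worker $A$ and $p,p,1$ for worker $B$, where $0<p<q<\sqrt p<1$. Put $\beta_A=p+\delta q$, $\beta_B=p+\delta p$ and $d=p-\delta^2$.

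Let $r\in\{p,q\}$ be a worker's intermediate probability. In (5), stopping at $\tau=1$ beats both $\tau=0$ and $\tau=2$ only if $1-\delta r/p<c<1-\delta/r$. This is impossible, since $r^2<p$. The payoff from any $\tau>2$ lies between those from $\tau=2$ and $\tau=\infty$. For an untrained worker $k$, then,

$$f_k(0,c)=\max\Big\{p,\ \ c\beta_k+\delta^2,\ \ c\beta_k+\frac{c\,\delta^2}{1-\delta}\Big\}.$$

Hence $\mu_k$ puts mass $\beta_k$ at $d/\beta_k$ and mass $\delta^2/(1-\delta)$ at the larger point $1-\delta$. With two tasks $H$ is the maximum, so

$$W=\max\{d\beta_A,\ d\beta_B\}+\delta^2(\beta_A+\beta_B)+\frac{\delta^4}{1-\delta}.$$

Training $k$ fully and then the other worker earns the same expression with $d\beta_k$ in place of the maximum. Since $\beta_A>\beta_B$, it is optimal to start with $A$ if $\delta<\sqrt p$ and with $B$ if $\delta>\sqrt p$. This is the reversal found by EFF. It occurs when the lower atoms cross zero.

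## 5 Concluding remarks

The two indices for complements describe a single quantity, the lowest price at which it is optimal to continue a task taken in isolation. Augmenting tasks are those worth continuing even at a negative price. Once the price ranges over the whole line, both kinds of task enter the same formula for the value, and one verification covers them. The formula also gives the value of any such scheduling problem from its $n$ single-task stopping problems.

## References

Chawla, S., D. Christou, A. Harlev, and Z. Scully (2024). "Combinatorial Selection with Costly Information." arXiv:2412.03860.

Crosbie, J. H., and K. D. Glazebrook (2000). "Index Policies and a Novel Performance Space Structure for a Class of Generalised Branching Bandit Problems." *Mathematics of Operations Research* 25, 281–297.

Denardo, E. V., E. A. Feinberg, and U. G. Rothblum (2013). "The Multi-Armed Bandit, with Constraints." *Annals of Operations Research* 208, 37–62. arXiv:1203.4640.

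Denardo, E. V., H. Park, and U. G. Rothblum (2007). "Risk-Sensitive and Risk-Neutral Multiarmed Bandits." *Mathematics of Operations Research* 32, 374–394.

Eliaz, K., D. Fershtman, and A. Frug (2024). "On Optimal Scheduling." *American Economic Journal: Microeconomics* 16(4), 475–522. References to their statements and proofs follow the working-paper version.

Gittins, J. C., and D. M. Jones (1974). "A Dynamic Allocation Index for the Sequential Design of Experiments." In *Progress in Statistics*, North-Holland, 241–266.

Glazebrook, K. D. (1993). "Indices for Families of Competing Markov Decision Processes with Influence." *Annals of Applied Probability* 3, 1013–1032.

Kleinberg, R., B. Waggoner, and E. G. Weyl (2016). "Descending Price Optimally Coordinates Search." *ACM Conference on Economics and Computation*.

Nash, P. (1980). "A Generalized Bandit Problem." *Journal of the Royal Statistical Society B* 42, 165–169.

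Scully, Z., and A. Terenin (2025). "The Gittins Index: A Design Principle for Decision-Making Under Uncertainty." arXiv:2506.10872.

Tsitsiklis, J. N. (1994). "A Short Proof of the Gittins Index Theorem." *Annals of Applied Probability* 4, 194–199.

Varaiya, P., J. Walrand, and C. Buyukkoc (1985). "Extensions of the Multiarmed Bandit Problem: The Discounted Case." *IEEE Transactions on Automatic Control* 30, 426–439.

Weber, R. (1992). "On the Gittins Index for Multiarmed Bandits." *Annals of Applied Probability* 2, 1024–1033.

Whittle, P. (1980). "Multi-Armed Bandits and the Gittins Index." *Journal of the Royal Statistical Society B* 42, 143–149.

## Appendix

**Proof of Theorem 2 and Proposition 1.** Define $W$ by (6). Any product of distinct coordinates of $z$ is at most $\prod_j(1+|z_j|)$ in absolute value. Lemma 1(b) therefore shows that $W$ is bounded and measurable, and justifies each use of Fubini's theorem below.

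Fix $\mathbf x$ and $i$, and write $\mu_j$ for $\mu_j(\cdot\mid x_j)$. With $z_{-i}=(z_j)_{j\ne i}$ and $m=\min_{j\ne i}z_j$,

$$H(z)=\max\{z_i,m\}\,H(z_{-i}),\qquad \prod_{j\ne i}z_j=m\,H(z_{-i}).\tag{7}$$

Define a signed measure on $\mathbb R$ by

$$\nu(B)=\int\mathbf 1\{m\in B\}\,H(z_{-i})\prod_{j\ne i}\mu_j(dz_j).$$

Integrating the two identities in (7) and using Lemma 1(b) gives

$$W(\mathbf x)=\int f_i(x_i,c)\,\nu(dc),\qquad \prod_{j\ne i}v_j(x_j)=\int c\,\nu(dc).$$

Since $\nu$ does not depend on $x_i$, it follows that

$$D_i(\mathbf x):=W(\mathbf x)-U_i(\mathbf x)-\delta P_iW(\mathbf x)=\int g_i(x_i,c)\,\nu(dc).\tag{8}$$

The measure $\nu$ is positive. To see this, split its definition according to the first $j\ne i$ with $z_j=m$:

$$\nu(B)=\sum_{j\ne i}\int_B\ \prod_{k\ne i,j}\Big(\int_{T_{jk}(c)}z\,\mu_k(dz)\Big)\,\mu_j(dc),$$

where $T_{jk}(c)$ is $(c,\infty)$ for $k<j$ and $[c,\infty)$ for $k>j$. If $c\ge0$, each inner integral has a nonnegative integrand. If $c<0$, it is obtained from $\int z\,\mu_k(dz)=v_k(x_k)\ge0$ by discarding only negative values of $z$. Either way it is nonnegative.

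By (8) and Lemma 1(a), $D_i(\mathbf x)\ge0$. Moreover, $\nu$ is concentrated on $c\ge\min_{j\ne i}C_j(x_j)$. So if $i$ has the lowest $C_i(x_i)$, the integrand in (8) vanishes $\nu$-almost everywhere, and $D_i(\mathbf x)=0$.

Finally, take any policy, with choices $i_t$ and states $\mathbf x_t$. Since $W$ is bounded, telescoping $\delta^tW(\mathbf x_t)$ gives

$$E\sum_{t\ge0}\delta^tU_{i_t}(\mathbf x_t)=W(\mathbf x_0)-E\sum_{t\ge0}\delta^tD_{i_t}(\mathbf x_t).$$

No policy earns more than $W(\mathbf x_0)$. By Claim 1, every policy described in Theorem 2 earns exactly that amount. ∎

**Proof of Lemma 1.** Drop the subscript $i$, fix $x$, and put $h=b(x,\infty)$ and

$$\Delta(c)=\sup_{\tau\ge1}\{a(x,\tau)+c\,b(x,\tau)\}.$$

Since $0<b(x,\tau)\le h$ for $\tau\ge1$, definition (4) gives $\Delta(c)\le0$ for $c\le C(x)$ and $\Delta(c)\ge0$ for $c\ge C(x)$.

(a) By (5), $f(x,c)=v(x)+\max\{0,\Delta(c)\}$. The usual dynamic programming principle for discounted stopping¹ says that $f(\cdot,c)$ is bounded and measurable and that

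$$c\,u(x)+\delta Pf(x,c)=v(x)+\Delta(c).\tag{9}$$

Subtracting gives $g(x,c)=\max\{-\Delta(c),0\}$, which proves (a). Note also that $f(x,c)=v(x)$ if and only if $c\le C(x)$. In particular, $C$ is measurable.

(b) Let $\varphi(c)=f(x,c)-ch$. It is convex, being a supremum of affine functions, and it is nonnegative because $\tau=\infty$ is allowed. Since $h-b(x,\tau)\ge E[\delta^\tau u(x^{+\tau})]$, for $c\ge0$ we have

$$\varphi(c)\le\sup_{\tau\ge0}E\big[\delta^\tau(v-cu)(x^{+\tau})\big]\le E\sum_{s\ge0}\delta^s\max\{(v-cu)(x^{+s}),0\}.$$

Because $u>0$, dominated convergence gives $\varphi(c)\to0$ as $c\to\infty$.

The right derivative $\varphi'$ is therefore nondecreasing and right-continuous, equals $-h$ below $C(x)$, and tends to zero at $+\infty$. So $\mu((c,\infty)\mid x)=-\varphi'(c)$ defines a positive measure of mass $h$ on $[C(x),\infty)$. It is measurable in $x$ because the difference quotients of $\varphi$ are. Integrating,

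$$f(x,c)=ch+\int_c^\infty\mu((t,\infty)\mid x)\,dt=\int\max\{z,c\}\,\mu(dz\mid x).$$

Taking $c=C(x)$ gives $\int z\,\mu(dz\mid x)=v(x)$. Taking $c=0$ then gives $\int|z|\,\mu(dz\mid x)=2f(x,0)-v(x)\le2\sup v$. The mass $h$ is at most $\sup u/(1-\delta)$. ∎

**Proof of Theorem 1.** The following accounting device appears in EFF's Proposition 1, and earlier in the "tax problem" of Varaiya et al. (1985). Let

$$w_i=u_i+\frac{\delta P_iv_i-v_i}{1-\delta},\qquad S(\mathbf x)=\frac{1}{1-\delta}\sum_jv_j(x_j).$$

Then $U_i(\mathbf x)=w_i(x_i)+S(\mathbf x)-\delta P_iS(\mathbf x)$. By telescoping, every policy earns $S(\mathbf x_0)+E\sum_t\delta^tw_{i_t}(x_{i_t,t})$.

Choose a constant $M$ with $w_i+M>0$ for all $i$. The problem with complements and outputs $\tilde u_i=w_i+M$, $\tilde v_i=1$ has the same objective up to a constant. In that problem $\tilde a_i(x,\tau)=-E(1-\delta^\tau)$, so no state is augmenting. Telescoping $\delta^sv_i(x^{+s})$ gives

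$$\tilde b_i(x,\tau)=b_i(x,\tau)+\frac{a_i(x,\tau)+M\,E(1-\delta^\tau)}{1-\delta}.$$

By (1) and (3), $\tilde J_i=(I_i+M)/(1-\delta)$. The most preferred tasks are thus those with the highest $I_i$, and Theorem 2 applies. ∎

---

¹ For completeness, here is the standard argument. Let $\phi$ be the bounded measurable fixed point of the contraction $\phi\mapsto\max\{v,\ cu+\delta P\phi\}$, and let $\gamma=\phi-cu-\delta P\phi$. Both $\gamma$ and $\phi-v$ are nonnegative, and at each state one of them is zero. By telescoping, the payoff of $\tau$ in (5) equals

$$\phi(x)-E\Big[\sum_{s<\tau}\delta^s\gamma(x^{+s})+\delta^\tau(\phi-v)(x^{+\tau})\Big].$$

Its maximum over $\tau\ge0$ is $\phi(x)$, and its maximum over $\tau\ge1$ is $\phi(x)-\gamma(x)$. Each is attained at the first permitted time at which $\phi=v$. Hence $\phi=f(\cdot,c)$, and (9) holds.
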